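# Exact Gradient Leakage and Optimal Compression Masks for Wide Two-Layer Networks at Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract:** A federated learning (FL) client can defend against gradient leakage by sending only the entries selected by a mask and adding Gaussian noise. We determine how much such an upload reveals for the first layer of a randomly initialized two-layer network. The inputs have $d$ i.i.d. symmetric sub-Gaussian features, the labels are balanced and independent of the inputs, and the batch size satisfies $\log d\ll B\ll d$. The mask may be any public, data-independent pattern with $O(B)$ entries per feature and $o(B)$ entries per neuron. We obtain the exact limit of the normalized mutual information and, for all but countably many noise levels, the exact accuracy of the best computationally unbounded attack. Both depend on the mask only through the histogram of the numbers $m_k$ of entries kept per feature. Within this class, masks with equal $m_k$ allow the largest upload from which no attack obtains a nonvanishing average correlation with the samples. For ReLU networks and Gaussian data, the boundary between safe and leaking masks is $\sum_km_k+(d\sum_km_k^2)^{1/2}=2\pi(\sigma^2+1/4)Bd$, where $\sigma$ is the normalized noise level.

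**Keywords:** federated learning (FL); gradient leakage; mask design; mutual information; phase transition

## 1 Introduction

FL clients share gradients in place of data, but a gradient can be inverted to recover the batch that produced it. DING et al. [1] proposed weight compression as a defense for wireless networks. Each client applies a binary mask to its gradient and adds Gaussian noise, and the masks are chosen to transmit as much as possible under a leakage constraint. That constraint charges every transmitted entry the same amount and is not derived from the accuracy of any attack. This leaves the central question of the scheme open: which masks actually prevent reconstruction, and how large can they be?

Three lines of earlier work bear on this question.

1) Gradient leakage attacks: ZHU et al. [2] observed that their attack fails once enough entries are pruned. WANG et al. [3] gave a provable tensor-based attack. LIU et al. [4] bounded the reconstruction error at width $n$ from above by $\tilde O(B\sqrt{d/n})$ and, under noise of level $\sigma$ in their normalization, from below by $\tilde\Omega(\sigma\sqrt{d/n})$. They extended these bounds to several defenses, but the bounds do not match in the batch size.

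2) Guarantees for defenses: CHEN et al. [5] optimized pruning against a Bayesian Cramér–Rao bound. They noted that this bound is not tight and left sharper criteria open. For an attacker who already knows all samples but one, Refs. [6–7] locate the critical privacy budget at order $d$. These results do not give an exact threshold for an unknown batch or an exact comparison between masks.

3) Exact limits in Bayesian inference: Variational formulas are known for generalized linear models [8], networks with a fixed number of hidden units [9], low-rank matrices in inhomogeneous noise [10], and finite-rank tensors [11]. In a masked gradient, the number of unknown vectors diverges, the entries of one neuron are dependent, and the observation pattern has no randomness or symmetry. These formulas therefore do not apply.

Our contributions, all for one upload under Assumptions A1–A4 below, are the following.

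- We compute the limiting mutual information for every mask in the class. For all but countably many noise levels we also compute the optimal reconstruction accuracy. The matching attack needs no prior knowledge of any sample, but it takes exponential time.
- We solve the mask design problem. Masks balanced across features attain the largest safe size, which has a one-dimensional formula.
- For ReLU networks and Gaussian data, we characterize safe masks by one explicit inequality, up to its boundary. Masks with an arbitrarily small ratio of size to $Bd$ can leak, so counting entries does not certify safety on this scale.

The proof builds on adaptive interpolation [12]. Nonconvex formulas of the present type were obtained by Hamilton–Jacobi methods in Ref. [11], and Ref. [13] also takes interpolation beyond convexity. Lemma 4 extends a relation known for random linear measurements [14]. Lemma 2 uses the covariance bound of stochastic localization [15], and Lemma 1 is related to the Wasserstein continuity of entropy [16].

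Section 2 sets up the model. Section 3 proves the leakage formula, and Section 4 optimizes the mask. Section 5 evaluates the resulting rule, and Section 6 concludes.

## 2 System Model and Problem Formulation

We write $|\cdot|$ for the Euclidean or Frobenius norm, a dot for the corresponding inner product, $\|\cdot\|$ for the operator norm, and $\operatorname{avg}_k=d^{-1}\sum_{k=1}^d$. Logarithms are natural. Constants $c,C>0$ do not depend on $d$.

### 2.1 Federated Learning Model

Let $A\in\mathbb R^{B\times d}$ have i.i.d. entries $a_{bk}$ with law $P_0$, and denote its columns by $a_k$. The client's samples $x_1,\dots,x_B$ are the rows of $X=A/\sqrt d$. The labels $r_b\in\{\pm1\}$ are fixed, with $B/2$ of each sign, and $D_r=\operatorname{diag}(r)$. The server broadcasts the network

$$f(x)=\frac1n\sum_{j=1}^n\varsigma_j\,\varphi(w_j\cdot x),$$

where $w_j\sim N(0,I_d)$ and the uniform signs $\varsigma_j$ are all independent. We denote these parameters by $W$ and put $\psi=\varphi'$. For a loss $\ell$ with $\partial_f\ell(0,r)=-\lambda r$, $\lambda>0$, the first-layer gradient is

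$$g_{jk}=\frac{\varsigma_j}{nB}\sum_{b=1}^B\partial_f\ell(f(x_b),r_b)\,\psi(w_j\cdot x_b)\,x_{bk}.\tag{1}$$

### 2.2 Threat Model

The eavesdropper knows $W$, the labels, the mask and $P_0$, and observes one upload. An attack is any possibly randomized rule that outputs unit vectors $v_1,\dots,v_B$. Its accuracy, up to order and sign, is

$$\mathcal C=\max_{\pi}\frac1B\sum_{b=1}^B(x_b\cdot v_{\pi(b)})^2,\tag{2}$$

where $\pi$ ranges over permutations.

### 2.3 Defense Method

A mask is a deterministic set $\Omega\subset[n]\times[d]$. The client sends only the entries $g_{jk}$ with $(j,k)\in\Omega$, each with independent Gaussian noise of standard deviation $\sigma\lambda/(n\sqrt{Bd})$. Here $\sigma>0$ is fixed, and the unit is the natural size of an entry. After a known rescaling, the upload is $y=u+\xi+\sigma z\in\mathbb R^\Omega$, where $z$ is standard Gaussian and

$$u_{jk}=u^\psi_{jk}(A;W)=\frac1{\sqrt B}\sum_br_b\,\psi(w_j\cdot x_b)\,a_{bk}.\tag{3}$$

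The correction $\xi$ is given by the same sum with $r_b$ replaced by $\tilde r_b=-\lambda^{-1}\partial_f\ell(f(x_b),r_b)-r_b$.

Let $\Omega_j=\{k:(j,k)\in\Omega\}$, $t_j=|\Omega_j|$ and $t=\max(1,\max_jt_j)$. Let $m_k$ be the number of entries kept in column $k$, and put $\alpha_k=m_k/B$.

### 2.4 Problem Formulation

We let $d\to\infty$. A sequence of masks is *safe* if $\mathbb E\,\mathcal C\to0$ for every sequence of attacks. It *leaks* if $\liminf\mathbb E\,\mathcal C>0$ for some sequence of attacks. Safety concerns reconstruction on average and does not imply differential privacy. The design problem is

$$\text{maximize }\lim\frac{|\Omega|}{Bd}\quad\text{subject to the masks being safe.}\tag{4}$$

## 3 Analysis of Gradient Leakage

We work under four assumptions.

- A1: $P_0$ is symmetric and sub-Gaussian, with variance one.
- A2: $\varphi$ is Lipschitz and not affine, and $\partial_f\ell$ is Lipschitz in $f$.
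- A3: $B/\log d\to\infty$ and $B/d\to0$.
- A4: $t=o(B)$, all $\alpha_k$ are at most a constant $\alpha_{\max}>0$, and their empirical distribution converges.

After sorting the columns, the step function with values $\alpha_k$ converges in $L^1[0,1]$ to a *profile* $\alpha$. If $\int\alpha>0$, A4 forces $n\gg d$. For every such width, each bounded profile is realized by masks satisfying A4, for example by filling the rows cyclically.

Let $\psi_l$ be the coefficients of $\psi$ in the orthonormal Hermite basis $\mathsf h_l$. Let $i_0(s)=I(a;\sqrt s\,a+g)$ for independent $a\sim P_0$ and $g\sim N(0,1)$. Define

$$\kappa(p)=\sum_{l\ge1}\psi_l^2p^l,\qquad R(q)=\sup_{s\ge0}\Big\{i_0(s)-\frac s2(1-q)\Big\}.$$

The function $i_0$ is concave, $1-Cs\le2i_0'(s)\le1$, and $i_0(s)\le\frac12\log(1+s)$. Hence $R$ is convex and lower semicontinuous, and

$$cq^2\le R(q)\le-\tfrac12[\log(1-q)+q],\tag{5}$$

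with equality on the right for Gaussian $P_0$. For measurable $q:[0,1]\to[0,1]$ with mean $\bar q$, put

$$\Phi(q)=\int_0^1\Big[\frac{\alpha(x)}2\log\Big(1+\frac{\kappa(1)-\kappa(\bar q)q(x)}{\sigma^2}\Big)+R(q(x))\Big]dx.\tag{6}$$

Let $p_-$ and $p_+$ be the smallest and largest limit points of $\bar q$ along minimizing sequences of $\Phi$.

**Theorem 1:** Under A1–A4, the following hold.

(a) $I(A;y\mid W)/(Bd)\to\inf\Phi$.

(b) Every sequence of attacks has $\limsup\mathbb E\,\mathcal C\le p_+$.

(c) Some sequence of attacks has $\liminf\mathbb E\,\mathcal C\ge p_-$.

(d) For fixed $P_0$, $\varphi$ and $\alpha$, we have $p_-=p_+$ for all but countably many $\sigma$.

Sections 3.2–3.4 treat smooth activations with side information. Sections 3.5–3.6 remove both.

### 3.1 Preliminaries

We use the following published facts.

- For a Gaussian channel $\sqrt s\,S+Z$ with side information and posterior covariance $\Sigma$, we have $\partial_sI=\frac12\mathbb E\operatorname{tr}\Sigma$ and $\partial_s\mathbb E\operatorname{tr}\Sigma=-\mathbb E|\Sigma|^2$ [15, 17].
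- A law at relative entropy $K$ from a standard Gaussian can be coupled to it with mean squared distance at most $2K$ (Talagrand [18]). A law at relative entropy $K$ from a product law on $N$ coordinates can be coupled to it so that at most $\sqrt{NK/2}$ coordinates differ on average (Marton [19]).
- If a matrix with dimensions at most $d$ has independent $N(0,1)$ entries on a fixed support, with at most $N$ per row and column, then its mean squared operator norm is at most $C(N+\log d)$ [20].

We also use Gaussian concentration and the standard net, Bernstein and Hanson–Wright bounds [21].

Let $N_k$ consist of $k$ and all $l$ for which more than $\sqrt{tB}$ of the sets $\Omega_j$ contain both $k$ and $l$. This relation is symmetric, and $|N_k|\le1+\alpha_{\max}\sqrt{tB}=o(B)$. Write $A_S$ for the columns in $S$ and $A_j=A_{\Omega_j}$, and put $L_0=(B/t)^{1/4}$. Call $A$ *regular* if

$$\|XX^T-I\|\le\eta,\qquad\|A_S^TA_S/B-I\|\le\eta,\qquad\sum_b\big(|(A_jv)_b|-L_0\big)_+^2\le\eta B\tag{7}$$

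for all $S$ among the sets $\Omega_j$ and $N_k$, all $j$, and all unit vectors $v$.

If $\eta\to0$ slowly enough, regularity fails with probability smaller than every power of $1/d$. Indeed, the first two conditions are standard covariance estimates, and there are $O(d^2)$ nonempty sets $S$. In the third, the summands are i.i.d. and subexponential with mean $o(1)$ for fixed $v$. Bernstein's inequality and an $\eta$-net give failure probability $\exp(t\log(3/\eta)-c\eta^2B)$.

Conditioning on regularity therefore changes $\mathbb E\,\mathcal C$ by $o(1)$ and each mutual information below by $O(1)$. From now on, the prior is so conditioned. It remains invariant under row permutations and column sign changes. The lemmas below also apply to submasks of $\Omega$, with the same prior and the same sets $N_k$.

For regular $A$ and any function $g$, the bound $m_k\le\alpha_{\max}B$ gives

$$\mathbb E_W|u^g|^2\le C\,\mathbb E_w|A^TD_rg(Xw)|^2\le Cd\sum_b\mathbb E_w\,g(w\cdot x_b)^2.\tag{8}$$

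If $g$ is Lipschitz, Eq. (7) gives, row by row,

$$|u^g(A;W)-u^g(A;\tilde W)|\le C|W-\tilde W|.\tag{9}$$

Finally, $\mathbb Ef(x_b)^2\le C/n$ and $\psi$ is bounded, so

$$\mathbb E|\xi|^2\le Cn\,\mathbb E|\tilde r|^2\le CB.\tag{10}$$

### 3.2 Concentration of Overlaps

In the *smooth model*, $\xi=0$ and $\psi(x)=x\tau(x)-\tau'(x)$ for some $\tau\in C_c^\infty(\mathbb R)$. The observation is $\mathcal O=(W,Y,U)$, where

$$Y=\sqrt\gamma\,u+z,\qquad U=A\operatorname{diag}(\sqrt{s_1},\dots,\sqrt{s_d})+Z,$$

and $Z$ is standard Gaussian. All estimates are uniform for bounded $\gamma\ge0$ and $s_k\ge0$. For regular $A$ and $\tilde A$,

$$\mathbb E_W|u(A)-u(\tilde A)|^2\le C|A-\tilde A|^2+o(Bd).\tag{11}$$

To see this, argue as in Eq. (8) and split the difference into $\tilde A^TD_r(\psi(Xw)-\psi(\tilde Xw))$ and $(A-\tilde A)^TD_r\psi(Xw)$. The Lipschitz property bounds the first term. For the second, $\psi(Xw)$ has covariance at most $CI$ by the Gaussian Poincaré inequality, and its entries have mean $O(\eta)$.

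Let $\langle\cdot\rangle$ denote the posterior average, and put $\hat A=\langle A\rangle$ and $\hat X=\hat A/\sqrt d$. Let $A'$ be a posterior sample, independent of $A$ given $\mathcal O$. Then $(A',\mathcal O)$ has the same law as $(A,\mathcal O)$. Primes mark quantities computed from $A'$. Define

$$i(\gamma,\mathbf s)=\frac{I(A;Y,U\mid W)}{Bd},\qquad Q_k=\min\Big(1,\frac{\mathbb E|\hat a_k|^2}B\Big),\qquad\bar Q=\operatorname{avg}_kQ_k.$$

Each $Q_k$ is nondecreasing in every $s_l$, and $\partial_{s_k}i=(1-Q_k+o(1))/(2d)$. For fixed $\varepsilon\in(0,1)$, put

$$\theta=\bar Q(\gamma,\mathbf s+\varepsilon\mathbf 1)-\bar Q(\gamma,\mathbf s)+o(1),\tag{12}$$

where the last term is a positive sequence large enough to absorb the $o(1)$ errors below. In Lemmas 1–3, the activation affects only this term and not the constants in the statements.

**Lemma 1:** Let $\mathcal L$ be a deterministic family of symmetric operators on $\mathbb R^{B\times d}$ of norm at most one, with $\log|\mathcal L|=o(Bd)$. Then

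$$\mathbb E\max_{L\in\mathcal L}\big(\hat A\cdot L\hat A-\mathbb E[\hat A\cdot L\hat A]\big)\le2\theta Bd.$$

*Proof.* For $P=(I+L)/2$, add the observation $T_P=\sqrt\varepsilon P^{1/2}A+Z_0$ with fresh Gaussian noise. Let $F_P$ be the log density of $(Y,U,T_P)$ given $W$, regarded as a function of $\omega=(A,W,z,Z,Z_0)$. We first show that

$$\mathbb E\max_P(F_P-\mathbb EF_P)=o(Bd).\tag{13}$$

Let $P_*$ be the maximizer, whose entropy is $o(Bd)$. Given $P_*$, Marton's inequality couples $A$ to an i.i.d. matrix $\tilde A$, which we resample if it is irregular. They differ in $o(Bd)$ entries on average, so bounded fourth moments give $\mathbb E|A-\tilde A|^2=o(Bd)$. Given $(A,P_*)$, and independently of $\tilde A$, Talagrand's inequality couples the Gaussian variables to standard ones at mean squared distance $o(Bd)$. The resulting $\tilde\omega$ has the original law and is independent of $P_*$. Moreover, $\tilde W$ is independent of $(A,\tilde A)$.

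Up to a constant, $F_P=\log\int e^{-|\mathrm{res}|^2/2}$. Here the integral is over a candidate matrix drawn from the prior, and $\mathrm{res}$ is the observation minus the candidate's noiseless signal. By Eqs. (9) and (11), replacing $\omega$ by $\tilde\omega$ moves every residual by at most a common $\Delta$ with $\mathbb E\Delta^2=o(Bd)$. Jensen's inequality gives

$$F_P(\tilde\omega)\ge F_P(\omega)-\Delta\langle|\mathrm{res}|^2\rangle_P^{1/2}-\Delta^2/2,$$

where $\langle\cdot\rangle_P$ is the posterior including $T_P$. The weight $e^{-|\mathrm{res}|^2/2}$ decreases in $|\mathrm{res}|$, so $\langle|\mathrm{res}|^2\rangle_P$ is at most its prior average. By Eq. (8), this is bounded uniformly in $P$ by a variable of mean $O(Bd)$. Taking $P=P_*$ proves Eq. (13).

Let $J_P(\mathcal O)$ be the mutual information between $A$ and $T_P$ under the posterior given $\mathcal O$, and let $\Sigma$ be the covariance of this posterior. The conditional mean of the log density of $T_P$ given $\mathcal O$ is a constant minus $J_P$. Thus Eq. (13) implies $\mathbb E\max_P(\mathbb EJ_P-J_P)=o(Bd)$. The Gaussian channel identities give

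$$J_P\le\frac\varepsilon2\operatorname{tr}(P\Sigma),\qquad\mathbb EJ_P\ge\frac\varepsilon2\big(\mathbb E\operatorname{tr}(P\Sigma)-\theta Bd\big).$$

The second bound holds because $T_P$ is less informative than raising all $s_k$ by $\varepsilon$, which lowers $\mathbb E\Sigma$ by a positive semidefinite matrix of trace at most $\theta Bd$.

Now $\operatorname{tr}(P\Sigma)=\langle A\cdot PA\rangle-\hat A\cdot P\hat A$, and Hanson–Wright gives $\mathbb E\max_P|A\cdot PA-\operatorname{tr}P|=o(Bd)$. This proves the claim for $P$ with bound $\theta Bd$. Use $L=2P-I$, noting that the centered contribution of $I$ has mean zero. ∎

**Lemma 2:** Let $T$ satisfy $I(A;T\mid\mathcal O)\le\delta Bd$. Let $J$ be an operator determined by $(\mathcal O,T)$, with $0\preceq J\preceq I$ and $\operatorname{tr}J=o(Bd)$ uniformly. Then

$$\mathbb E\big[(A-\hat A)\cdot J(A-\hat A)\big]\le C(\theta+\delta/\varepsilon)Bd.$$

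*Proof.* Let $U_x=\sqrt xA+Z_0$ with fresh noise. Let $\hat A_x$ and $\Sigma_x$ be the posterior mean and covariance given $(\mathcal O,T,U_x)$. The chain rule gives $I(A;U_\varepsilon\mid\mathcal O,T)\ge I(A;U_\varepsilon\mid\mathcal O)-\delta Bd$. By the channel identities and the Pythagorean identity for conditional means,

$$\frac1\varepsilon\int_0^\varepsilon\mathbb E|\hat A_x-\hat A|^2dx\le\Big(\theta+\frac{2\delta}\varepsilon\Big)Bd,\qquad\frac1\varepsilon\int_0^\varepsilon\mathbb E|\Sigma_x|^2dx\le\frac{2Bd}\varepsilon.$$

Choose $x$ at which both integrands are at most twice these bounds. The desired expectation is at most $2\mathbb E|\hat A_x-\hat A|^2+2\mathbb E\operatorname{tr}(J\Sigma_x)$. The last term is $o(Bd)$, since $\operatorname{tr}(J\Sigma_x)\le(\operatorname{tr}J)^{1/2}|\Sigma_x|$. ∎

For a $d\times d$ matrix $G$, put $|G|_N^2=\sum_k\sum_{l\in N_k}G_{kl}^2$.

**Lemma 3:** (a) Let $\Lambda$ be a deterministic diagonal matrix with entries in $[0,1]$, and let $\beta=\operatorname{avg}_k\Lambda_{kk}Q_k$. Each of $\hat X\Lambda\hat X^T$, $X\Lambda\hat X^T$ and $X\Lambda X'^T$ has mean squared distance at most $C\theta B$ from $\beta I$.

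(b) $\mathbb E|A^TA'/B-\operatorname{diag}(Q)|_N^2\le C\sqrt\theta\,d$.

*Proof.* Apply Lemma 2 with $T=A'$ and $\delta=0$. For (a), take $J$ proportional to right multiplication by $\Lambda X'^TX'\Lambda$, whose trace is $O(B^2)$. For (b), let $J$ act on column $k$ by $A'_{N_k}A'^T_{N_k}/(2B)$. This replaces $A$ by $\hat A$ within the stated errors. The same argument replaces $A'$ by $\hat A$. It remains to treat the posterior means.

(a) Put $G=\hat X\Lambda\hat X^T$, so $\|G\|\le2$. Apply Lemma 1 to the maps $M\mapsto LM\Lambda$, with $L$ in a $1/2$-net of the symmetric $B\times B$ contractions. The net has size $e^{O(B^2)}$. Thus the expected nuclear norm of $G-\mathbb EG$ is at most $4\theta B$, and $\mathbb E|G-\mathbb EG|^2\le C\theta B$. The model is invariant under permutations within each label class, and under swapping the classes while negating $Y$. Hence $\mathbb EG$ is a multiple of $I$ plus a bounded matrix of rank at most two. Its trace is $\beta B+o(B)$.

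(b) Put $G=\hat A^T\hat A/B$. Negating column $k$ of $A$, of the weights and of the noises preserves the model, so $\mathbb EG$ is diagonal. Let $L$ range over a $1/2$-net, relative to the radius, of the symmetric matrices supported on pairs $l\in N_k$ with $|L|\le\sqrt d$. This net has size $e^{o(Bd)}$, and

$$\sqrt d\,|G-\mathbb EG|_N\le2\max_L\,(G-\mathbb EG)\cdot L.$$

Let $\Pi$ project onto the eigenspaces of $L$ whose eigenvalues exceed $\theta^{-1/2}$ in modulus. Its rank is at most $\theta d$. By Lemma 1, the part $L(I-\Pi)$ contributes at most $C\sqrt\theta\,d$ to the expected maximum. Also $\mathbb E|\hat A\Pi|^2\le\mathbb E|A\Pi|^2\le2\theta Bd$, so Lemma 1 gives $\mathbb E\max_L|\hat A\Pi|^2\le C\theta Bd$. Regularity gives $|\hat AL|^2\le2Bd$. Since $|G\cdot L\Pi|\le|\hat A\Pi||\hat AL|/B$, the part $L\Pi$ also contributes at most $C\sqrt\theta\,d$.

Therefore $\mathbb E|G-\mathbb EG|_N\le C\sqrt{\theta d}$. The claim follows because $|G|_N\le2\sqrt d$ always. ∎

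### 3.3 Dependence on the Noise Level

For $q\in[0,1]^d$ with mean $\bar q$, put

$$\mathcal E_k(q)=\kappa(1)-\kappa(\bar q)q_k,\qquad h(\gamma,q)=\frac12\operatorname{avg}_k\frac{\alpha_k\mathcal E_k(q)}{1+\gamma\mathcal E_k(q)}.$$

**Lemma 4:** In the smooth model, $|\partial_\gamma i-h(\gamma,Q)|\le C\theta^{1/4}$.

*Proof.* **Step 1: Integration by parts.** Let $M_k=\mathbb E\sum_ju_{jk}(u_{jk}-\langle u_{jk}\rangle)$, where $j$ runs over the entries kept in column $k$. Then $\partial_\gamma i=\sum_kM_k/(2Bd)$. Define

$$K(w;A,A')=D_r\operatorname{diag}(\tau(Xw))\,XX'^T\operatorname{diag}(\psi'(X'w))\,D_r,$$

$$\Gamma_j(w;A,A')=B^{-1}A_j^TK(w;A,A')A'_j.$$

Both have operator norm at most $C$. Bars denote their averages over a fresh Gaussian $w$.

Put $z'=Y-\sqrt\gamma\,u'$, which is standard Gaussian and independent of $(A',W)$. Put $e=\langle z'\rangle-z'=\sqrt\gamma(u'-\langle u\rangle)$. Gaussian integration by parts gives

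$$\mathbb E[\psi(w\cdot x)F(w)]=\mathbb E[\tau(w\cdot x)\,x\cdot\nabla F]+(|x|^2-1)\,\mathbb E[\tau'(w\cdot x)F].$$

Apply this in $w_j$ to $F=u_{jk}-\langle u_{jk}\rangle$, whose gradient is

$$\nabla F=\Big\langle\nabla u_{jk}-\nabla u'_{jk}+e_{jk}\sum_{l\in\Omega_j}z'_{jl}(\nabla u_{jl}-\nabla u'_{jl})\Big\rangle,$$

with the average taken over $A'$. Setting $\Gamma^j=\Gamma_j(w_j;A,A)-\Gamma_j(w_j;A,A')$, we obtain

$$M_k=\mathbb E\sum_j\big[\Gamma^j_{kk}+e_{jk}(\Gamma^jz'_j)_k\big]+\zeta_k.\tag{14}$$

Here $\sum_k|\zeta_k|\le C\eta Bd$, by Cauchy–Schwarz and the estimate in Eq. (8).

Since $\mathbb E\sum_je_{jk}z'_{jk}=-\gamma M_k$, replacing $\Gamma^j$ by $\operatorname{diag}(\mathcal E_k(Q))_{k\in\Omega_j}$ turns Eq. (14) into $(1+\gamma\mathcal E_k)M_k=m_k\mathcal E_k+\zeta_k$. It therefore suffices to bound the total absolute error of this replacement by $C\theta^{1/4}Bd+o(Bd)$.

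**Step 2: Averaging over the weights.** Take $v,v'$ in a $1/4$-net of the unit sphere of $\mathbb R^{\Omega_j}$. In $v^T\Gamma_j(w;A,A')v'$, clip the entries of $A_jv$ and $A'_jv'$ at $\pm L_0$. By Eq. (7), this changes the value by at most $C\sqrt\eta$. The clipped expression is $CL_0/\sqrt B$-Lipschitz in $w$. Its largest deviation from its Gaussian mean, over the net, has the same Lipschitz constant and Gaussian expectation at most $CL_0\sqrt{t/B}$.

The actual $w_j$ depends on the pair $(A,A')$, but $I(W;A,A')\le I(A';\mathcal O)\le CBd$. Talagrand's inequality gives Gaussian $\tilde W$, independent of $(A,A')$, with $\mathbb E|W-\tilde W|^2\le CBd$. Thus $\sum_jt_j\mathbb E|w_j-\tilde w_j|\le C\sqrt t\,Bd$, and

$$\sum_jt_j\,\mathbb E\|\Gamma_j(w_j;A,A')-\bar\Gamma_j(A,A')\|\le C\big(\sqrt\eta+L_0\sqrt{t/B}\big)Bd=o(Bd).$$

The same holds for the pair $(A,A)$. The fourth moments of $|e_j|$ and $|z'_j|$ are $O(t_j^2)$, and the matrices are bounded. By Hölder's inequality, replacing each $\Gamma_j$ by $\bar\Gamma_j$ in Eq. (14) costs $o(Bd)$ in total.

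**Step 3: The averaged matrices.** For standard Gaussians $g,g'$ with correlation $p$, integration by parts gives $p\,\mathbb E[\tau(g)\psi'(g')]=\kappa(p)$. This expectation is also Lipschitz in the covariance matrix of $(g,g')$. Regularity therefore gives $\|\bar\Gamma_j(A,A)-\kappa(1)I\|\le C\eta$.

Write $\bar K=\bar K(A,A')=\kappa(\bar Q)I+\Delta$. Its off-diagonal entries are at most $C|x_b\cdot x'_c|$ in modulus, so Lemma 3(a) gives $\mathbb E|\Delta|^2\le C\theta B$. The matrix $\bar\Gamma_j(A,A')$ is the restriction of $A^T\bar KA'/B$ to $\Omega_j$. Put

$$G=A^T\bar KA'/B-\kappa(\bar Q)\operatorname{diag}(Q).$$

Regularity gives $|A^T\Delta A'/B|_N^2\le4d|\Delta|^2/B$. Together with Lemma 3(b), this yields

$$\mathbb E|G|_N^2\le C\sqrt\theta\,d.\tag{15}$$

**Step 4: Summing the errors.** By Eq. (15), $\sum_km_k\mathbb E|G_{kk}|\le C\theta^{1/4}Bd$. Let $Z_k$ be the $d\times m_k$ matrix whose columns are the vectors $z'_j$ with $k\in\Omega_j$, padded with zeros. The remaining error for column $k$ is $G_{k\cdot}Z_ke_{\cdot k}$. Split $Z_k=Z_k^{\rm near}+Z_k^{\rm far}$ according to whether the row index is in $N_k$.

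Both $\|Z_k^{\rm near}\|$ and $|e_{\cdot k}|$ have $L^4$ norm $O(\sqrt B)$. By Eq. (15), the near parts contribute at most $C\theta^{1/4}Bd$ in total.

The matrix $Z_k^{\rm far}$ has at most $\sqrt{tB}$ nonzero entries per row and column, so $\mathbb E\|Z_k^{\rm far}\|^2=o(B)$. It is independent of $A'$ and has rank $O(B)$. The sub-Gaussian norm bound then gives $\mathbb E\|A'Z_k^{\rm far}\|^2=o(B^2)$. Consequently,

$$\mathbb E\big|G_{k\cdot}Z_k^{\rm far}e_{\cdot k}\big|\le B^{-1}\,\mathbb E\big[|\bar K^Ta_k|\,\|A'Z_k^{\rm far}\|\,|e_{\cdot k}|\big]=o(B),$$

uniformly in $k$. Summing over $k$ finishes the proof. ∎

### 3.4 Monotone Interpolation

Let $\Phi_d(q)=\operatorname{avg}_k[\frac{\alpha_k}2\log(1+\gamma\mathcal E_k(q))+R(q_k)]$.

**Lemma 5:** In the smooth model, uniformly for $\mathbf s\in[0,1]^d$,

$$i(\gamma,\mathbf s)=\min_{q\in[0,1]^d}\Big\{\Phi_d(q)+\frac12\operatorname{avg}_ks_k(1-q_k)\Big\}+o(1).$$

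*Proof.* The functions

$$b_k(\gamma,q)=-2d\,\partial_{q_k}h=\frac{\alpha_k\kappa(\bar q)}{(1+\gamma\mathcal E_k)^2}+\kappa'(\bar q)\operatorname{avg}_l\frac{\alpha_lq_l}{(1+\gamma\mathcal E_l)^2}\tag{16}$$

are nonnegative, bounded, Lipschitz, and nondecreasing in every coordinate of $q$. Put $v(\gamma,q,Q)=\int_0^1b(\gamma,(1-x)q+xQ)\,dx$. Then

$$h(\gamma,Q)-h(\gamma,q)=-\tfrac12\operatorname{avg}_kv_k(Q_k-q_k).$$

Given $q$ and $\rho\in[0,1]$, solve backward on $[0,\gamma]$ the equation

$$S'(x)=-v\big(x,q,Q(x,S(x))\big),\qquad S(\gamma)=\mathbf s+\rho\mathbf 1.$$

For fixed $d$ the prior is bounded, so $Q$ is locally Lipschitz in $S$ and the solution is unique. In reversed time, the right side is nondecreasing in $S$ and $q$. By the comparison principle for such systems, $S(x)$ is nondecreasing in $q$ and $\rho$.

By Lemma 4, the derivative of $i(x,S(x))$ equals $h(x,q)-\frac12\operatorname{avg}_kv_k(1-q_k)+O(\theta^{1/4})$. At $x=0$ the channel is scalar, and $i(0,S)=\operatorname{avg}_ki_0(S_k)+o(1)$. Integrating, with $S_k=S_k(0)$, gives

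$$\begin{aligned}i(\gamma,\mathbf s)={}&\operatorname{avg}_k\Big[\frac{\alpha_k}2\log(1+\gamma\mathcal E_k(q))+\frac{s_k}2(1-q_k)\Big]\\&+\operatorname{avg}_k\Big[i_0(S_k)-\frac{S_k}2(1-q_k)\Big]+O\Big(\rho+\int_0^\gamma\theta^{1/4}dx\Big)+o(1).\end{aligned}\tag{17}$$

The second bracket is at most $R(q_k)$. For the upper bound, we take $q$ to be a minimizer in the statement, the same for all $\rho$.

For the lower bound, the map $q\mapsto(1-2i_0'(S_k(0)))_k$ is an order-preserving map of $[0,1]^d$ into itself, and it is nondecreasing in $\rho$. By Tarski's theorem, it has a least fixed point $q(\rho)$, which is nondecreasing in $\rho$. At this point the second bracket equals $R(q_k)$, because $i_0$ is concave.

It remains to make the error small. For either choice of $q$, denote the path by $S^\rho$. The path $S^{\rho+\varepsilon}$ lies above $S^\rho$ and therefore moves at least as fast in reversed time. Hence $S^{\rho+\varepsilon}\ge S^\rho+\varepsilon\mathbf 1$, and along $S^\rho$,

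$$\theta\le\bar Q(x,S^{\rho+\varepsilon}(x))-\bar Q(x,S^\rho(x))+o(1).$$

Take $\varepsilon=L^{-2}$ for an integer $L\ge2$, and sum over $\rho=0,\varepsilon,\dots,(L-1)\varepsilon$. The sum telescopes, so one of these values has $\int_0^\gamma\theta\,dx\le\gamma/L+o(1)$. The error in Eq. (17) is then $O(L^{-1/4})+o(1)$. Let $d\to\infty$ and then $L\to\infty$. ∎

### 3.5 General Activations and the Converse

We now prove parts (a), (b) and (d) of Theorem 1. Put

$$\mathcal I(s)=\inf_q\{\Phi(q)+s(1-\bar q)/2\}.$$

This function is concave. Comparing near-minimizers at $0$ and at small $s$ shows that $\mathcal I'(0+)=(1-p_+)/2$. With $\gamma=\sigma^{-2}$ and $\mathbf s=s\mathbf 1$, the minimum in Lemma 5 tends to $\mathcal I(s)$. Indeed, vectors are step functions, averaging a function over cells does not increase $\int R(q)$, and the logarithmic term is uniformly continuous in $L^1$.

**Approximation.** Mean-zero polynomials have the form $x\tau-\tau'$ with polynomial $\tau$. Cutting off $\tau$, we find for each small $\delta>0$ a smooth $\psi^\circ$ with $\|\psi-\psi_0-\psi^\circ\|_{L^2}\le\delta^2$, in the Gaussian $L^2$ norm. Let $y_\pm=u^{\psi^\circ}+\text{noise}$, with noise variance $\sigma^2\mp\delta$. We can couple these to $y$ by

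$$y_-=y+H_-,\qquad y=y_++H_+,\qquad H_\pm=\pm(u^\psi+\xi-u^{\psi^\circ})+\sqrt\delta\,z_\pm,$$

where in each sum $z_\pm$ is fresh Gaussian noise.

The contribution of the constant $\psi_0$ depends only on $k$. It lies in a fixed subspace of dimension at most $d$ and has energy $O(Bd)$. By Eqs. (8) and (10), the rest has energy at most $(C\delta^4+o(1))Bd$. The Gaussian capacity bound, applied on this subspace and on its complement, gives

$$I(A,W;H_\pm)\le\frac d2\log(1+CB/\delta)+(C\delta^3+o(1))Bd\le\delta Bd.\tag{18}$$

Thus $I(A;y_-\mid W)-\delta Bd\le I(A;y\mid W)\le I(A;y_+\mid W)+\delta Bd$. The potentials of the two smooth models differ from $\Phi$ by $O(\delta)$. Lemma 5 proves (a).

**Converse.** Write $o_*(1)$ for a quantity that vanishes when $d\to\infty$, $\delta\to0$, $s\to0$ and $\varepsilon\to0$, in this order. For random quantities, convergence is in probability.

In either smooth model, give the side information strength $s\mathbf 1$, and abbreviate the normalized information by $i(s)$. Concavity gives, up to $o(1)$,

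$$1-2\frac{i(s)-i(0)}s\le\bar Q(s)\le1-2\frac{i(2s)-i(s)}s.$$

Since $i=\mathcal I+O(\delta)+o(1)$, applying this at $s$ and at $s+\varepsilon$ yields

$$\bar Q=p_++o_*(1),\qquad\theta=o_*(1).\tag{19}$$

Let $\Pi$ project onto the span of an attack's outputs. Then

$$\sqrt{B\,\mathcal C}\le|X\Pi|\le|\hat X|+|(X-\hat X)\Pi|.$$

Use the model $y_+$ and apply Lemma 2, with $T$ consisting of $H_+$ and the attack's randomness. Right multiplication by $\Pi$ has trace at most $B^2$, so the last term has mean square $o_*(1)B$. Since $\mathbb E|\hat X|^2=(p_++o_*(1))B$, this proves (b).

**Uniqueness of the accuracy.** Eq. (5) and Jensen's inequality give

$$\Phi(q)-\Phi(0)\ge c\,\bar q^2-C\int\alpha q.\tag{20}$$

The monotonicity in Eq. (16) holds for general $\psi$ when $\bar q<1$, and the term $R$ is separable. Hence $\Phi_d$, and by approximation $\Phi$, is submodular:

$$\Phi(q\wedge q')+\Phi(q\vee q')\le\Phi(q)+\Phi(q').\tag{21}$$

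Let $\sigma'<\sigma$. Let $q,q'$ be within $\eta'$ of the infimum for $\sigma,\sigma'$, respectively, and suppose $\bar q>\bar q'$. Put $F=\Phi_{\sigma'}-\Phi_\sigma$. Eq. (21) at $\sigma'$ and near-minimality give $F(q\wedge q')-F(q)\le2\eta'$. The integrand of $F$ increases in $\kappa(1)-\kappa(\bar q)q(x)$ with slope at least $c\,\alpha(x)$. Therefore

$$c\,[\kappa(\bar q)-\kappa(\bar q')]\int\alpha q\le2\eta'.$$

Let $\eta'\to0$ and use Eq. (20). Since $\kappa$ is strictly increasing, $p_+(\sigma)\le p_-(\sigma')$. The intervals $(p_-,p_+)$ for different noise levels are thus disjoint, which proves (d).

### 3.6 A Matching Attack

It remains to prove (c), and we may assume $p_->0$. The attack guesses the side information, which carries little information, and tests each guess on reserved neurons.

**Step 1: Reserving neurons.** Fix a small $\nu>0$. By a random split and A3, the neurons can be divided into two groups with column counts $(1-\nu)m_k+o(B)$ and $\nu m_k+o(B)$, uniformly in $k$. Denote their weights and uploads by $W_1,y_1$ and $W_2,y_2$, and include all signs $\varsigma_j$ in $W_1$.

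The potential of the first group differs from $\Phi$ by $O(\nu)$. Its values $p_\pm^\nu$ therefore satisfy $\liminf_{\nu\to0}p_-^\nu\ge p_-$. It suffices to attain accuracy $p:=p_+^\nu$ when $p_-^\nu>0$. Constants may now depend on $\nu$.

Use the smooth model $\mathcal O=(W_1,y_1+H,U)$ on the first group, with $H=H_-$ and strength $s\mathbf 1$. Put $\Lambda=\operatorname{diag}(\alpha_k/\alpha_{\max})$ and $\beta=\operatorname{avg}_k\Lambda_{kk}Q_k$.

We claim that $\beta\ge c>0$. Let $q$ be the minimizer in Lemma 5 at strengths $s(1-\Lambda_{kk})$. By concavity, the increase of $i$ from these strengths to $s\mathbf 1$ is at least $\frac s2\operatorname{avg}_k\Lambda_{kk}(1-Q_k)-o(1)$. By Lemma 5, it is at most $\frac s2\operatorname{avg}_k\Lambda_{kk}(1-q_k)+o(1)$. So $\beta\ge\operatorname{avg}_k\Lambda_{kk}q_k-o(1)$. The vector $q$ is within $o_*(1)$ of minimizing the first group's potential, so Eq. (20) and $p_-^\nu>0$ prove the claim.

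**Step 2: A list of candidates.** For a tolerance $\eta_*$, call $V\in\mathbb R^{B\times d}$ *admissible* if

$$|VV^T-pI|^2+|V\Lambda V^T-\beta I|^2\le\eta_*B.$$

Call it *good* if also $|XV^T-pI|^2+|X\Lambda V^T-\beta I|^2\le\eta_*B$. By Lemma 3(a) and Eq. (19), there is a deterministic $\eta_*=o_*(1)$ for which $\hat X$ is good with probability $1-o_*(1)$.

The attacker draws $\lceil e^{\sqrt sBd}\rceil$ independent pairs $(H^i,U^i)$ from the law of $(H,U)$ given $W_1$. It computes the candidates $V^i=\hat X(W_1,y_1+H^i,U^i)$.

The list contains a good candidate with probability $1-o_*(1)$. To see this, condition on $(A,W,y_1)$. By Eq. (18), the true conditional law of $(H,U)$ has mean relative entropy at most $sBd$ from the sampling law. With probability $1-o_*(1)$, this relative entropy is at most $s^{3/4}Bd$ and the true law gives the good pairs mass at least $1/2$. By data processing, the sampling law then gives them mass at least $e^{-3s^{3/4}Bd}$. This is much larger than the reciprocal of the list size.

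**Step 3: Testing the candidates.** Define

$$\chi=\sum_{l\ge2}2^{-l}\psi_l\mathsf h_l,\qquad\kappa_2(x)=\sum_{l\ge2}2^{-l}\psi_l^2x^l.$$

The function $\chi$ is a Gaussian smoothing of the bounded function $\psi$ minus an affine function, so it is Lipschitz. Since $\psi$ is bounded and nonconstant, $\kappa_2\not\equiv0$.

For a candidate $V$, let $\bar V$ have rows $\bar v_c=V_c/|V_c|$ when $|V_c|^2\ge p/2$, and zero rows otherwise. On the second group, put

$$T_{jk}(V)=\sqrt{d/B}\sum_{c:\bar v_c\ne0}r_c\,\chi(w_j\cdot\bar v_c)\,V_{ck}.$$

The attack selects the admissible candidate maximizing $y_2\cdot T(V)$, or the first candidate if none is admissible. It outputs the rows of $\bar V$, replacing zero rows by arbitrary unit vectors.

We claim that for a candidate $V$ selected from the list by any rule,

$$\frac{y_2\cdot T(V)}{Bd}=\nu\alpha_{\max}\Psi(V)+o_*(1),\qquad\Psi(V)=\frac1B\sum_{b,c}r_br_c(X\Lambda V^T)_{bc}\,\kappa_2(x_b\cdot\bar v_c).\tag{22}$$

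Each $\sqrt d\,V$ is an average of regular matrices. Hence $T(V)$ is $C$-Lipschitz in $W_2$, and it has mean square $O(Bd)$ under independent Gaussian weights.

The upload $y_1$ depends on $W_2$ only through $\xi$. By Eq. (10) and the list size, $I(W_2,z_2;A,V)\le2\sqrt sBd$. Talagrand's inequality couples $(W_2,z_2)$ to a copy independent of $(A,V)$, at mean squared distance at most $4\sqrt sBd$.

Replace $\psi$ by a bounded Lipschitz function at $L^2$ distance $\eta'$. By Eq. (8), this changes the left side of Eq. (22) by at most $C\eta'+o(1)$ in mean. By Eq. (9), we may then pass to the independent copy at cost $o_*(1)$. The neurons are now conditionally independent and $|u_j|^2\le CB$, so the normalized score has conditional variance $O(1/d)$. Undoing the replacement and letting $\eta'\to0$ leaves the conditional mean

$$\frac1B\sum_{b,c}r_br_c\big(X(\nu\alpha_{\max}\Lambda+o(1))V^T\big)_{bc}\,\mathbb E_w[\psi(w\cdot x_b)\chi(w\cdot\bar v_c)],$$

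where the sum omits zero rows of $\bar V$. The Hermite expansion and $|x_b|\to1$ show that the last expectation is $\kappa_2(x_b\cdot\bar v_c)+o(1)|x_b\cdot\bar v_c|$. Cauchy–Schwarz now gives Eq. (22).

A good candidate has $\Psi=\beta\kappa_2(\sqrt p)+o_*(1)$. Applying Eq. (22) to the first good candidate and to the selected candidate $V$ gives

$$\Psi(V)\ge\beta\kappa_2(\sqrt p)-o_*(1).\tag{23}$$

**Step 4: A high score forces a matching.** The chain rule, Lemma 5 and part (a) for the first group give

$$I(A;y_1\mid\mathcal O)\le I(A;y_1\mid W)+sBd-I(A;y_1+H\mid W_1)\le(s+O(\delta)+o(1))Bd.$$

The guesses are independent of $(A,y_1,\mathcal O)$ given $W_1$, and the selected index has entropy at most $\sqrt sBd+1$. Lemma 2 therefore applies to $V$ with information parameter $2\sqrt s$. It allows us to replace $X$ by $\hat X$ in $X\Lambda V^T$ and $X\bar V^T$, at Frobenius cost $o_*(1)\sqrt B$. Thus

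$$|X\Lambda V^T|^2\le|\hat X\Lambda\hat X^T|\,|V\Lambda V^T|+o_*(1)B=(\beta^2+o_*(1))B.$$

Both $\hat X/\sqrt p$ and $\bar V$ are within $o_*(1)\sqrt B$ of matrices with orthonormal rows. Hence $|X\bar V^T-\sqrt p\,\Theta|=o_*(1)\sqrt B$ for some $\Theta$ with $\|\Theta\|\le1$. For $|x|\le1$ we have $|\kappa_2(\sqrt p\,x)|\le\kappa_2(\sqrt p)x^2$. Cauchy–Schwarz gives

$$\Psi(V)\le\beta\kappa_2(\sqrt p)\Big(\frac1B\sum_{b,c}\Theta_{bc}^4\Big)^{1/2}+o_*(1).$$

The rows and columns of $\Theta$ have norm at most one. Comparison with Eq. (23) gives $B^{-1}\sum_b\max_c\Theta_{bc}^2\ge1-o_*(1)$. Entries with square above $1/2$ occupy distinct rows and columns, so they extend to a permutation. For this permutation, $\mathcal C\ge p-o_*(1)$.

A diagonal choice of the parameters, with $\nu\to0$ last, proves (c) and hence Theorem 1. ∎

## 4 Optimization of the Mask

We now solve problem (4) among masks satisfying A4. Put

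$$\alpha_c(\sigma)=\inf_{0<q\le1}\frac{2R(q)}{-\log\Big(1-\dfrac{q\,\kappa(q)}{\sigma^2+\kappa(1)}\Big)}.\tag{24}$$

By Eq. (5) and $\kappa(q)\le\kappa(1)q$, this number is positive and finite.

**Theorem 2:** Assume A1–A4, and write $\|\alpha\|_2=(\int\alpha^2)^{1/2}$.

(a) The masks leak whenever $\int\alpha>\alpha_c$. They are safe whenever $\alpha$ is a constant below $\alpha_c$. Hence, for $n\gg d$, the supremum in problem (4) within this class is $\alpha_c$, and balanced masks approach it.

(b) The masks leak whenever $\psi_1^2\big(\int\alpha+\|\alpha\|_2\big)>\sigma^2+\kappa(1)$.

(c) For ReLU and Gaussian $P_0$, the masks are safe if

$$\int\alpha+\|\alpha\|_2<2\pi\Big(\sigma^2+\frac14\Big),\tag{25}$$

and they leak if the strict reverse inequality holds. In particular, $\alpha_c=\pi(\sigma^2+1/4)$.

*Proof.* Let $T=\sigma^2+\kappa(1)$, so that

$$\Phi(q)-\Phi(0)=\int R(q)+\frac12\int\alpha\log\Big(1-\frac{\kappa(\bar q)q}T\Big).\tag{26}$$

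If this is negative for some $q$, then $p_->0$ by Eq. (20), and the masks leak.

(a) If $\int\alpha>\alpha_c$, some constant $q$ makes Eq. (26) negative.

Now let $\alpha$ be constant. With all $\alpha_k=\alpha$, the function $\Phi_d(q)+s(1-\bar q)/2$ is lower semicontinuous, submodular and invariant under permutations. The coordinatewise maximum of all permutations of a minimizer is therefore a constant minimizer. So $\mathcal I(s)$ is a minimum over constants. If $\alpha<\alpha_c$, the only constant minimizer at $s=0$ is zero. Hence $\mathcal I'(0+)=1/2$ and $p_+=0$.

(b) Take $q=\epsilon v$ with $v=1+\alpha/\|\alpha\|_2$. Then $\int v^2=2\int v$ and $\int\alpha v=\int\alpha+\|\alpha\|_2$. By Eq. (5),

$$\Phi(q)-\Phi(0)\le\frac{\epsilon^2\int v}2\Big[1-\frac{\psi_1^2(\int\alpha+\|\alpha\|_2)}T\Big]+o(\epsilon^2),$$

which is negative for small $\epsilon$.

(c) For ReLU, $\kappa(p)=\arcsin(p)/(2\pi)$, so $\psi_1^2=1/(2\pi)$ and $\kappa(1)=1/4$. Leakage follows from (b).

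For safety, put $\omega(q)=2\sqrt{R(q)}$. Then $\omega(q)^2=2\sum_{l\ge2}q^l/l\ge-\log(1-q^2)$. The function $\omega$ is convex, since $\omega\omega''=(1-q^2/\omega^2)/(1-q)^2\ge0$. We claim that

$$-\log\big(1-4x^2/\pi^2\big)\le\frac4{\pi^2}\,\omega(\sin x)^2,\qquad0\le x<\pi/2.\tag{27}$$

Both sides vanish at zero. After division by $8/\pi^2$, their derivatives are $x/(1-4x^2/\pi^2)$ and $\sin x\,(1+\sin x)/\cos x$. The product formula for the cosine gives $\cos x\le1-4x^2/\pi^2$. Also $\sin x+\sin^2x\ge x-x^3/6+4x^2/\pi^2\ge x$ on this interval. This proves Eq. (27).

Cauchy–Schwarz applied to the power series gives $\log^2(1-ab)\le\log(1-a^2)\log(1-b^2)$ for $a,b\in[0,1)$. Use this with $a=4\kappa(\bar q)$ and $b=q(x)$. By convexity of $-\log(1-\cdot)$, the bound $4T\ge1$ and Eq. (27),

$$-\log\Big(1-\frac{\kappa(\bar q)q}T\Big)\le\frac{-\log(1-4\kappa(\bar q)q)}{4T}\le\frac{\omega(\bar q)\,\omega(q)}{2\pi T}.$$

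We may assume $\int R(q)<\infty$. Jensen's inequality gives $\omega(\bar q)\le\int\omega(q)$. The quadratic form $v\mapsto\int v\int\alpha v$ on $L^2[0,1]$ has largest eigenvalue $(\int\alpha+\|\alpha\|_2)/2$. Therefore

$$\Phi(q)-\Phi(0)\ge\Big[1-\frac{\int\alpha+\|\alpha\|_2}{2\pi T}\Big]\int R(q).$$

Under Eq. (25), the right side is at least $c\,\bar q^2$. Hence $p_+=0$. ∎

The condition in (b) has the form of the spectral threshold for an inhomogeneous spiked matrix [10]. Part (c) shows that, for ReLU and Gaussian data, no attack succeeds below it.

## 5 Numerical Results and Analysis

Consider ReLU, Gaussian data, and a mask that spreads its entries evenly over a fraction $\phi$ of the features. By Eq. (25), its critical size is

$$\frac{|\Omega|}{Bd}=\frac{2\pi(\sigma^2+1/4)}{1+\phi^{-1/2}}.\tag{28}$$

Table 1 evaluates this limit. It contains no simulated data.

**Table 1. Critical number of transmitted entries per unknown input value**

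| Fraction of features $\phi$ | $\sigma=0.1$ | $\sigma=0.5$ | $\sigma=1$ |
|---|---|---|---|
| 1 | 0.817 | 1.571 | 3.927 |
| 1/4 | 0.545 | 1.047 | 2.618 |
| 1/100 | 0.149 | 0.286 | 0.714 |

At a fixed upload size, hiding features completely weakens the defense. The critical size tends to zero with $\phi$, so no positive bound on $|\Omega|/(Bd)$ certifies safety for all profiles.

The batch also protects itself. The unknown samples act as additional noise of variance $1/4$, and balanced masks with $|\Omega|\le(\pi/4)Bd$ are safe at every fixed $\sigma>0$. On the other hand, the critical fraction of entries kept is $\alpha_cB/n$, which vanishes in this wide regime.

In the simplified resource allocation problem of Ref. [1], the objective and the delay constraint depend on each mask only through its size. Balancing a mask therefore costs nothing in that problem. For one upload in our model, the leakage constraint can be replaced by requiring balance and $\lim|\Omega|/(Bd)<\alpha_c(\sigma)$. No larger limiting size than $\alpha_c$ is safe within A4.

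## 6 Conclusions

Under A1–A4, the leakage of a masked, noisy first-layer gradient at initialization is determined by a variational problem that sees only the number of entries kept per feature. Balanced masks maximize the safe upload, and for ReLU networks with Gaussian data the safe region is explicit up to its boundary. The analysis does not cover repeated uploads, trained or deep networks, data-dependent pruning, or masks that violate the row and column bounds in A4. Whether the optimal accuracy can be reached in polynomial time remains open.

## References

[1] DING Y H, SHIKH-BAHAEI M, YANG Z H, et al. Secure federated learning over wireless communication networks with model compression [J]. ZTE communications, 2023, 21(1): 46–54

[2] ZHU L G, LIU Z J, HAN S. Deep leakage from gradients [C]//NeurIPS, 2019

[3] WANG Z H, LEE J D, LEI Q. Reconstructing training data from model gradient, provably [C]//AISTATS, 2023

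[4] LIU S, WANG Z H, CHEN Y X, et al. Data reconstruction attacks and defenses: a systematic evaluation [EB/OL]. arXiv:2402.09478

[5] CHEN Y X, GÜRSOY G, LEI Q. Optimal defenses against gradient reconstruction attacks [EB/OL]. arXiv:2411.03746

[6] BALLE B, CHERUBIN G, HAYES J. Reconstructing training data with informed adversaries [C]//IEEE Symposium on Security and Privacy, 2022

[7] CAIRNEY-LEEMING M, BOMBARI S, MONDELLI M. A sharp transition in data reconstruction under differential privacy [EB/OL]. arXiv:2609.37344

[8] BARBIER J, KRZAKALA F, MACRIS N, et al. Optimal errors and phase transitions in high-dimensional generalized linear models [J]. Proceedings of the National Academy of Sciences, 2019, 116(12): 5451–5460

[9] AUBIN B, MAILLARD A, BARBIER J, et al. The committee machine: computational to statistical gaps in learning a two-layers neural network [C]//NeurIPS, 2018

[10] GUIONNET A, KO J, KRZAKALA F, et al. Low-rank matrix estimation with inhomogeneous noise [EB/OL]. arXiv:2208.05918

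[11] CHEN H B, MOURRAT J C, XIA J M. Statistical inference of finite-rank tensors [J]. Annales Henri Lebesgue, 2022, 5: 1161–1189

[12] BARBIER J, MACRIS N. The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference [J]. Probability theory and related fields, 2019, 174: 1133–1185

[13] Interpolation is all you need: mean-field spin-glasses beyond convexity [EB/OL]. arXiv:2612.24240

[14] BARBIER J, MACRIS N, DIA M, et al. Mutual information and optimality of approximate message-passing in random linear estimation [J]. IEEE transactions on information theory, 2020, 66(7): 4270–4303

[15] EL ALAOUI A, MONTANARI A. An information-theoretic view of stochastic localization [J]. IEEE transactions on information theory, 2022, 68(11): 7423–7426

[16] POLYANSKIY Y, WU Y H. Wasserstein continuity of entropy and outer bounds for interference channels [J]. IEEE transactions on information theory, 2016, 62(7): 3992–4002

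[17] GUO D N, SHAMAI S, VERDÚ S. Mutual information and minimum mean-square error in Gaussian channels [J]. IEEE transactions on information theory, 2005, 51(4): 1261–1282

[18] TALAGRAND M. Transportation cost for Gaussian and other product measures [J]. Geometric and functional analysis, 1996, 6(3): 587–600

[19] MARTON K. A simple proof of the blowing-up lemma [J]. IEEE transactions on information theory, 1986, 32(3): 445–446

[20] BANDEIRA A S, VAN HANDEL R. Sharp nonasymptotic bounds on the norm of random matrices with independent entries [J]. Annals of probability, 2016, 44(4): 2479–2506

[21] VERSHYNIN R. High-dimensional probability [M]. Cambridge University Press, 2018
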